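# Why Does Noisy Zeroth-Order Hard-Thresholding Converge? A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic zeroth-order hard-thresholding (SZOHT) looks for a sparse minimizer using function values alone. A recent theorem asserts that, under bounded noise, it converges linearly to an explicit neighborhood of the solution. We show that this theorem is false as printed: its proof treats the support selected by the algorithm as independent of the random directions. We then give one short, self-contained argument for two valid forms of it. If the support is fixed before sampling, the argument yields every printed constant. For SZOHT itself, it yields a bound for any number of directions. Above an explicit threshold on that number, this is the printed bound with a logarithmic factor in one coefficient. For dense directions, the threshold and the factor are both necessary up to constants. The argument also extends to variance reduction, with no ceiling on the noise level.

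## 1 Introduction

Sparse learning often leads to the problem

$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t. }\|x\|_0\le k. \tag{1}$$

Iterative hard-thresholding attacks it by truncating each gradient step to $k$ coordinates (Blumensath & Davies, 2009; Jain et al., 2014). Nguyen et al. (2017) analyzed a stochastic version. Shen & Li (2018) determined how much truncation can increase the distance to a sparse point.

When gradients are unavailable, finite differences can be treated as perturbed linear measurements of the gradient. For sparse or compressible gradients, this gives a logarithmic dependence on $d$ (Wang et al., 2018; Cai et al., 2022). De Vazelhes et al. (2022) introduced SZOHT to dispense with such assumptions, and Yuan et al. (2024) added variance reduction. De Vazelhes et al. (2025) used a three-point lemma to analyze function values for a variant with a growing number of directions.

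Anonymous (n.d.), which we call *the source paper*, extends the analysis of SZOHT to noisy function values. Its main convergence result, Theorem 1, is our subject. The existing proof imports bias and variance lemmas from de Vazelhes et al. (2022), together with the bound of Shen & Li. It joins them by repeated use of Young's inequality.

That proof has a gap. The imported lemmas concern a fixed set of coordinates $F$. The thresholding step needs $F$ to contain the support of the *next* iterate, which depends on the directions. We show that the statement itself fails, so **the printed theorem cannot be proved for SZOHT without a change**. Cai et al. (2022) found a different support-related gap in Balasubramanian & Ghadimi (2018). We know of no earlier report of this one.

Our argument writes the estimator exactly as $A\nabla f_i(x)+w$, with $\mathbb EA=I$. It then expands one square and applies the triangle inequality. No bias lemma and no Young inequality are needed. Centering the gradient at the solution and maximizing over supports both follow Nguyen et al. (2017).

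We make three contributions.

- We give a short proof of the convergence bound that also derives the estimator bounds and the thresholding constant. It covers both the fixed-support iteration, with the printed constants, and SZOHT itself.
- We disprove the printed statement for SZOHT and show that our corrections are close to the smallest possible.
- We extend the argument to variance reduction at every noise level.

## 2 Preliminaries

Fix $x^*$ with $\|x^*\|_0\le k^*$, where $k^*\ge1$. Put

$$s=2k+k^*\le d,\qquad t=\log(ed/s)\ge 1.$$

The vector $z_F$ agrees with $z$ on $F$ and vanishes elsewhere. We use the norms $\|z\|_{(j)}=\max_{|S|\le j}\|z_S\|$. For a random vector $Z$, set

$$\mathcal R(Z)=(\mathbb E\|Z\|^2)^{1/2},\qquad \mathcal R_s(Z)=(\mathbb E\|Z\|_{(s)}^2)^{1/2}.$$

Both satisfy the triangle inequality. Moreover, $\mathcal R(Z_F)\le\mathcal R_s(Z)$ for every random set $F$ of size at most $s$. We write $e_\ell$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector.

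### 2.1 Zeroth-order estimator

To draw a direction $u$, choose a uniform set of $s_2$ coordinates and then a uniform unit vector supported on it. Given $q$ independent directions and $\mu>0$, the estimator is

$$\hat\nabla f_{\xi,i}(x)=\frac dq\sum_{j=1}^q\frac{f_{\xi,i}(x+\mu u_j)-f_{\xi,i}(x)}{\mu}\,u_j,$$

where $f_{\xi,i}$ denotes a noisy evaluation of $f_i$.

### 2.2 Hard-thresholding operator

The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. Define

$$\beta=k^*/k,\qquad \lambda^2=1+\frac{\beta+\sqrt{(4+\beta)\beta}}2 .$$

**Lemma 1.** *Let $k\ge k^*$. If $F$ contains the supports of $x^*$ and $\mathcal H_k(y)$, then*

$$\|\mathcal H_k(y)-x^*\|\le\lambda\|(y-x^*)_F\|.$$

*Also, $\lambda-1/\lambda=\sqrt\beta$.*

The constant is due to Shen & Li (2018), and the localized form for $k=k^*$ appears in Zhao & Luo (2022). Our proof keeps Shen and Li's comparison of retained and discarded entries. It replaces their optimization by the norm of a $2\times2$ matrix.

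### 2.3 Assumptions

**Assumption 1 (Noise bound).** Every evaluation has error at most $\Delta$ in absolute value. The error may depend on everything sampled so far.

**Assumption 2 (Restricted strong convexity).** For some $m_s>0$, whenever $\|x-y\|_0\le s$,

$$\mathcal F(y)\ge\mathcal F(x)+\langle\nabla\mathcal F(x),y-x\rangle+\tfrac{m_s}2\|y-x\|^2.$$

**Assumption 3 (Restricted smoothness).** For all $i$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ whenever $\|x-y\|_0\le\max(s,s_2)$. The corresponding constant at level $s_2$ is $L_{s_2}\le L$.

These are the conditions used in the source paper's proof, and they imply $m_s\le L$. We also put

$$\delta^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|_\infty^2 .$$

**Remark 1.** This definition of $\delta$ is that of de Vazelhes et al. (2022). The source paper defines $\delta$ through $\nabla\mathcal F(x^*)$ and writes its proof for evaluations of $\mathcal F$, which is our case $n=1$. For $n>1$ the individual gradients must appear. For example, if $f_{1,2}(x)=\frac12\|x-e_1\|^2\pm Rx_1$, then $\nabla\mathcal F(e_1)=0$, but the first step is unbounded as $R\to\infty$.

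## 3 SZOHT

We define the iteration, bound its estimator, and state the convergence theorem. We then show why the printed version needs correcting. Proofs are in Appendix B.

### 3.1 Algorithm

SZOHT starts from a $k$-sparse $x^0$. At each step it samples a uniform index $i$ and fresh directions, independently, and sets

$$x^{r+1}=\mathcal H_k\big(x^r-\eta\hat\nabla f_{\xi,i}(x^r)\big).$$

The *fixed-support iteration* uses $(\hat\nabla f_{\xi,i}(x^r))_F$ in place of the estimator. Here $F$ has size $s$, contains the supports of $x^r$ and $x^*$, and is chosen before that step's sampling. This is the iteration to which the source paper's estimates apply. It is an idealization, because it requires knowledge of the support of $x^*$.

### 3.2 Error bounds of the gradient estimator

By Assumptions 1 and 3, the $j$-th difference quotient equals $\langle\nabla f_i(x),u_j\rangle+\zeta_j$, where

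$$|\zeta_j|\le\gamma:=\frac{L_{s_2}\mu}2+\frac{2\Delta}\mu .$$

Therefore

$$\hat\nabla f_{\xi,i}(x)=A\nabla f_i(x)+w,\qquad A=\frac dq\sum_j u_ju_j^\top,\qquad w=\frac dq\sum_j\zeta_ju_j, \tag{2}$$

and $\mathbb EA=I$ by symmetry.

For a fixed support we use the source paper's constants

$$\varepsilon_F=\frac{2d}{q(s_2+2)}\Big(\frac{(s-1)(s_2-1)}{d-1}+3\Big)+2,\qquad \varepsilon_{F^c}=\frac{2sd(s_2-1)}{q(s_2+2)(d-1)}.$$

For an arbitrary support we use

$$\phi(h)=\max\Big\{\sqrt{\frac{27t}q}\,\|h\|,\ \frac{12td}{qs_2}\|h\|_{(s_2)}\Big\},\qquad \omega=\min\Big\{\sqrt{\frac dq},\ \sqrt s\,\phi(e_1)\Big\}.$$

**Proposition 1.** *Let $h\in\mathbb R^d$ be deterministic.*

*(a) For a deterministic set $F$ of size $s$,*

$$\mathcal R((Ah)_F)\le\min\Big\{\sqrt{\varepsilon_F/2}\,\|h\|,\ \sqrt{s(1+d/q)}\,\|h\|_\infty\Big\},\qquad \mathcal R(w_F)\le\sqrt{sd}\,\gamma .$$

*(b) Uniformly over supports,*

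$$\mathcal R_s(Ah)\le\min\Big\{(2+\omega)\|h\|,\ \sqrt s\,(2+\phi(\mathbf 1))\|h\|_\infty\Big\},\qquad \mathcal R_s(w)\le(2+\omega)\sqrt{sd}\,\gamma .$$

### 3.3 Convergence analysis

Given $K\ge2$, consider the parameters

$$\eta=\frac{m_s}{KL^2},\qquad \rho^2=1-\frac{m_s^2}{KL^2},\qquad k>\frac{\rho^2k^*}{(1-\rho^2)^2}, \tag{3}$$

and the inequality

$$\mathbb E\|x^r-x^*\|\le(\lambda\rho)^r\|x^0-x^*\|+\frac{\lambda\mathcal E}{1-\lambda\rho},\qquad \mathcal E=a\delta+b\mu+c\frac\Delta\mu . \tag{4}$$

The source paper asserts (4) for SZOHT with $K=K_0:=4(1+\Delta)\varepsilon_F+1$ and the coefficients $a_0,b_0,c_0$ listed in Appendix A. It also allows equality in the condition on $k$, but then $\lambda\rho=1$ and (4) has no content.

**Theorem 1.** *Suppose Assumptions 1–3 and (3) hold, and put*

$$b=\frac{L_{s_2}\sqrt{sd}}{2L},\qquad c=\frac{2\sqrt{sd}}L .$$

*Then $\lambda\rho<1$. For all $q,s_2,\mu,\Delta$ and $r$, inequality (4) holds, even with $\mathcal R(x^r-x^*)$ on the left, in both of these cases:*

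*(a) for the fixed-support iteration, if $K\ge\varepsilon_F/2$, with $a=\eta\sqrt{s(1+d/q)}$;*

*(b) for SZOHT, if $K\ge(2+\omega)^2$, with $a=\eta\sqrt s\,(2+\phi(\mathbf 1))$.*

**Corollary 1 (The printed constants).** *Suppose Assumptions 1–3 and (3) hold with $K=K_0$.*

*(a) The fixed-support iteration satisfies (4) with $(a_0,b_0,c_0)$.*

*(b) SZOHT satisfies (4) with $(4t\,a_0,\,b_0,\,c_0)$ whenever*

$$q\ge q_0:=\min\big\{d,\ \max\{27st,\ 12t\sqrt s\,d/s_2\}\big\}.$$

*If $s_2=d$, the factor $4t$ improves to $2\sqrt t$.*

**Remark 2.** The conditions on $K$ in Theorem 1 do not involve $\Delta$, so noise need not affect the step size or the rate. Also, for $s_2\le10$ we have $(2+\omega)^2\le8+2d/q\le K_0$. In that range Theorem 1(b) gives the printed $\eta,\rho,b_0,c_0$ without the condition $q\ge q_0$, with our value of $a$.

### 3.4 The printed bound fails for SZOHT

**Proposition 2.** *Let $n=1$, $\Delta=0$, $k^*=1$, $k\ge200$, $q\ge2s+6d/s_2$ and $K=K_0$. Consider the two problems*

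$$f_1(x)=\tfrac12\|x-h\|^2,\qquad h\in\{e_1,\mathbf 1\},\qquad x^0=0,\quad x^*=e_1 .$$

*They satisfy Assumptions 1–3 and (3) with $m_s=L=1$. Suppose SZOHT satisfies (4) on both, at $r=1$ and for every $\mu>0$, with coefficients $a,b,c$ independent of $\mu$. Then, for an absolute constant $C$:*

*(a) if $s_2=d$, then $Cq\ge st$ and $C(a+1)\ge\sqrt{std/q}$;*

*(b) for every $s_2$, $Cq\ge\min\{d,\sqrt s\,d/s_2\}$.*

**Remark 3.** Take $k=200$, $q=808$ and $s_2=d\to\infty$. Since $t\to\infty$, part (a) disproves Theorem 1 of the source paper. The example is noiseless, so it also contradicts Theorem 1 of de Vazelhes et al. (2022).

Within the range of Proposition 2, the threshold $q_0$ is optimal up to a constant when $s_2=d$, and up to $O(t)$ in general. For $s_2=d$ and $q\le d$ we have $a_0=O(\sqrt{sd/q})$, so the factor $\sqrt t$ is also necessary.

## 4 Variance reduction algorithms

The variance-reduced methods store one estimator $\hat a_j$ for each $f_j$. At step $r$ they first recompute at $x^r$ the entries in a set $J_r$, using fresh directions, with $J_0=\{1,\dots,n\}$. They then sample $i$ and take a thresholded step along

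$$\hat\nabla f_{\xi,i}(x^r)-\alpha\Big(\hat a_i-\frac1n\sum_j\hat a_j\Big),\qquad 0\le\alpha\le1 .$$

We take the schedule $(J_r)$ to be deterministic. An independently drawn schedule, as in the source paper's $\alpha$-pM-SZHT, is covered by conditioning on it. Refreshing the whole table periodically gives $\alpha$-VR-SZHT with stored snapshot estimators.

Call an interval of steps a *sweep* if every entry is recomputed during it.

**Theorem 2.** *Suppose Assumptions 1–3 and (3) hold with $K\ge(1+2\alpha)^2(2+\omega)^2$. If steps $0,\dots,r-1$ contain $N$ disjoint sweeps, then, with $\mathcal E$ as in Theorem 1(b),*

$$\mathcal R(x^r-x^*)\le(\lambda\rho)^N\|x^0-x^*\|+(1+2\alpha)\frac{\lambda\mathcal E}{1-\lambda\rho}.$$

**Remark 4.** This is a distance bound. We do not claim the function-value inequalities in Theorems 2 and 3 of the source paper, whose proofs use the same fixed-support estimate. The noise ceilings derived there come from choosing $\Delta$ as the weight in Young's inequality, in its equation (28). Theorem 2 has no ceiling, although its constants do grow with $\alpha$.

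## 5 Conclusion

The convergence analysis of noisy SZOHT reduces to identity (2) and second-moment bounds for its two terms. On a fixed support, this gives the printed theorem directly. On the support that the algorithm selects, one Bernstein estimate gives a corrected theorem, and Proposition 2 shows that a correction is unavoidable. We have not determined the optimal logarithmic factors for $s_2<d$.

## References

Anonymous. Why variance reduction hurts noisy zeroth-order hard-thresholding? Manuscript submitted to ICLR, n.d.

K. Balasubramanian and S. Ghadimi. Zeroth-order (non)-convex stochastic optimization via conditional gradient and gradient updates. *NeurIPS*, 2018.

T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27(3), 2009.

H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM Journal on Optimization*, 2022. arXiv:2003.13001.

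W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, and B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. *NeurIPS*, 2022. arXiv:2210.05279.

W. de Vazelhes, X.-T. Yuan, and B. Gu. Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees. *ICML*, 2025. arXiv:2506.08558.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109(1):101–104, 1994.

N. Nguyen, D. Needell, and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Transactions on Information Theory*, 63(11):6869–6895, 2017.

J. Shen and P. Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18(208):1–42, 2018.

Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018. arXiv:1710.10551.

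X. Yuan, W. de Vazelhes, B. Gu, and H. Xiong. New insight of variance reduce in zero-order hard-thresholding: Mitigating gradient error and expansivity contradictions. *ICLR*, 2024.

Y.-B. Zhao and Z.-Q. Luo. Natural thresholding algorithms for signal recovery with sparsity. arXiv:2207.09622, 2022.

## A Symbol definition

The coefficients printed in the source paper are

$$
\begin{aligned}
a_0&=\eta\Big(\sqrt{4(1+\Delta)[\varepsilon_Fs+\varepsilon_{F^c}(d-k)]+2s}+\sqrt s\Big),\\
b_0&=\frac{L_{s_2}\sqrt{sd}}L+\eta\sqrt{2(1+\Delta)\varepsilon_{abs}},\\
c_0&=\frac{2\sqrt{sd}}L+\eta\sqrt{8(1+1/\Delta)sd}.
\end{aligned}
$$

The value of $\varepsilon_{abs}\ge0$ is not needed, and $c_0\Delta$ is read as $0$ when $\Delta=0$. Direct substitution gives

$$\varepsilon_{F^c}\le\varepsilon_F,\qquad \varepsilon_Fs+\varepsilon_{F^c}(d-s)=2s(1+d/q). \tag{5}$$

## B Proof of SZOHT

### B.1 Proof of Lemma 1

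Let $S$ be the set of $k$ retained coordinates and $S^*$ the support of $x^*$. Put $P=S\setminus S^*$, $Q=S^*\setminus S$ and $z=y-x^*$. With $j=|S\cap S^*|$,

$$|Q|\le k^*-j\le\beta(k-j)=\beta|P|.$$

Entries of $y$ on $Q$ are no larger in magnitude than those on $P$. Hence $\|y_Q\|\le\sqrt\beta\|y_P\|=\sqrt\beta\|z_P\|$. Since $x_Q^*=y_Q-z_Q$,

$$\|\mathcal H_k(y)-x^*\|^2\le\|z_{S\cap S^*}\|^2+\|z_P\|^2+\big(\sqrt\beta\|z_P\|+\|z_Q\|\big)^2\le\lambda^2\|z_{S\cup S^*}\|^2 .$$

For the last step, the Gram matrix of $\begin{pmatrix}1&0\\ \sqrt\beta&1\end{pmatrix}$ has trace $2+\beta$ and determinant $1$, so its eigenvalues are $\lambda^{2}$ and $\lambda^{-2}$. This also gives $(\lambda-1/\lambda)^2=\beta$. Finally, $z$ vanishes on $(S\cup S^*)\setminus F$. ∎

### B.2 Proof of Proposition 1

Cauchy–Schwarz in (2) gives

$$w_\ell^2\le d\gamma^2A_{\ell\ell}. \tag{6}$$

Each coordinate $(Ah)_\ell$ is an average of $q$ independent copies of $X=d\,u_\ell\langle u,h\rangle$, and $\mathbb EX=h_\ell$. A coordinate $\theta$ of a uniform unit vector in $\mathbb R^{s_2}$ has the standard moments

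$$\mathbb E\theta^{2p}=\frac{(2p-1)!!}{s_2(s_2+2)\cdots(s_2+2p-2)}.$$

Two distinct coordinates satisfy $\mathbb E\theta_1^2\theta_2^2=1/(s_2(s_2+2))$.

**(a)** Cross terms vanish by sign symmetry, so

$$\mathbb EX^2=\frac d{s_2+2}\Big(3h_\ell^2+\frac{s_2-1}{d-1}\sum_{\ell'\ne\ell}h_{\ell'}^2\Big).$$

Summing $\mathbb E(Ah)_\ell^2\le h_\ell^2+\mathbb EX^2/q$ over $\ell\in F$ gives

$$\mathbb E\|(Ah)_F\|^2\le\tfrac12\big(\varepsilon_F\|h_F\|^2+\varepsilon_{F^c}\|h_{F^c}\|^2\big).$$

Both bounds on $Ah$ now follow from (5). The bound on $w$ follows from (6) and $\mathbb EA_{\ell\ell}=1$.

**(b)** We follow the usual proof of Bernstein's inequality. Assume $h\ne0$, let $M=\|h\|_{(s_2)}$, and let $T$ be the support of $u$. For $p\ge2$, Cauchy–Schwarz gives

$$\mathbb E\big[|X|^p\mid T\big]\le(2p-1)!!\,\big(d\|h_T\|/s_2\big)^p\,1_{\{\ell\in T\}} .$$

We have $(2p-1)!!\le\frac32\,2^{p-2}p!$. Also, $T$ contains a given coordinate with probability $s_2/d$, and a given pair with probability at most $(s_2/d)^2$. Hence

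$$\mathbb E|X|^p\le\frac{p!}2\,V\Big(\frac{2dM}{s_2}\Big)^{p-2},\qquad V=3\Big(\frac d{s_2}h_\ell^2+\|h\|^2\Big).$$

For $|y|\le s_2/(4dM)$, sum the exponential series and use $|h_\ell|\le M$:

$$\mathbb Ee^{yX}\le1+yh_\ell+Vy^2\le\exp\big(2|yh_\ell|+3y^2\|h\|^2\big).$$

Put $\tau=3t/\phi(h)$. The definition of $\phi$ makes $y=\pm\tau/q$ admissible and gives $3\tau^2\|h\|^2/q\le t$. By independence,

$$\mathbb Ee^{\tau|(Ah)_\ell|}\le2e^{2\tau|h_\ell|+t}.$$

Let $Y_\ell=(\tau|(Ah)_\ell|-2\tau|h_\ell|-2t)_+$. Since $t\ge1$ and $y_+^2\le e^y$,

$$|(Ah)_\ell|\le2|h_\ell|+\phi(h)\frac{2+Y_\ell}3,\qquad \mathbb EY_\ell^2\le2e^{-t}\le\frac sd . \tag{7}$$

Thus $\mathcal R(Y)\le\sqrt s$, and

$$\mathcal R_s(Ah)\le2\|h\|_{(s)}+\sqrt s\,\phi(h).$$

Applying (7) with $h=e_\ell$ at each coordinate $\ell$ likewise gives

$$\mathbb E\max_{|S|\le s}\sum_{\ell\in S}A_{\ell\ell}\le s(2+\phi(e_1)).$$

By (6), $\mathcal R_s(w)^2\le sd\gamma^2(2+\phi(e_1))$.

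Now $\phi(h)\le\phi(\mathbf 1)\|h\|_\infty$ proves the $\ell_\infty$ bound. Together with $\phi(h)\le\phi(e_1)\|h\|$, these estimates prove the other two bounds with $\sqrt s\,\phi(e_1)$ in place of $\omega$.

To obtain those two bounds with $\sqrt{d/q}$, use $\mathcal R_s(Z)\le\|\mathbb EZ\|_{(s)}+\mathcal R(Z-\mathbb EZ)$. For $Z=Ah$, the right side is at most $(1+\sqrt{d/q})\|h\|$. For $Z_\ell=\frac dq\sum_j|(u_j)_\ell|$, it is at most $\sqrt{sd}+d/\sqrt q$, and $|w_\ell|\le\gamma Z_\ell$. ∎

### B.3 Proof of Theorem 1

Condition (3) says that $\sqrt\beta<1/\rho-\rho$. Since $\rho^2\ge1/2$, it implies $k>k^*$. By Lemma 1 it reads $\lambda-1/\lambda<1/\rho-\rho$, so $\lambda\rho<1$.

Let $v=x^r-x^*$ and $D_r=\mathcal R(v)$. In case (a), let $F$ be the prescribed set. In case (b), let it be the union of the supports of $x^r$, $x^{r+1}$ and $x^*$. By (2), the estimator equals $g+z$, where

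$$g=A\big(\nabla f_i(x^r)-\nabla f_i(x^*)\big),\qquad z=A\nabla f_i(x^*)+w . \tag{8}$$

Apply Proposition 1 conditionally on the past and on $i$. Assumption 3 and $\eta\sqrt K\le1/L$ give

$$\mathcal R(g_F)\le\sqrt K\,LD_r,\qquad \eta\,\mathcal R(z_F)\le a\delta+\eta\sqrt{Ksd}\,\gamma\le\mathcal E .$$

Because $v$ is supported in $F$, the inner product $\langle v,g_F\rangle=\langle v,g\rangle$ does not depend on how $F$ was selected. Using $\mathbb EA=I$, and Assumption 2 in both directions,

$$\mathbb E\langle v,g_F\rangle=\mathbb E\langle v,\nabla\mathcal F(x^r)-\nabla\mathcal F(x^*)\rangle\ge m_sD_r^2 .$$

Lemma 1 and the triangle inequality now yield

$$
\begin{aligned}
D_{r+1}&\le\lambda\,\mathcal R(v-\eta g_F)+\lambda\eta\,\mathcal R(z_F)\\
&\le\lambda\sqrt{(1-2\eta m_s)D_r^2+\eta^2\mathcal R(g_F)^2}+\lambda\eta\,\mathcal R(z_F).
\end{aligned}\tag{9}
$$

Since $1-2\eta m_s+\eta^2KL^2=\rho^2$, we obtain $D_{r+1}\le\lambda\rho D_r+\lambda\mathcal E$. Iterating proves (4). ∎

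### B.4 Proof of Corollary 1

Clearly $b\le b_0$ and $c\le c_0$. By (5),

$$a_0\ge\eta\sqrt s\,\big(1+\sqrt{10+8d/q}\big).$$

Part (a) follows because $K_0\ge\varepsilon_F/2$.

For (b), the condition $q\ge q_0$ means $\omega\le1$, so $(2+\omega)^2\le9\le K_0$. It remains to compare $a$ with $a_0$.

- If $q\ge12td/s_2$, then $\phi(\mathbf 1)=\sqrt{27td/q}$, and $a\le2\sqrt t\,a_0$.
- Otherwise $q\ge q_0$ forces $q\ge d$. Then $\phi(\mathbf 1)\le12t$, and $a\le4t\,a_0$.

When $s_2=d$, the first case always applies. Indeed, $t\le d/s$ gives $q_0\ge st$, and (3) with $K_0\ge9$ gives $s>k>72$. ∎

### B.5 Proof of Proposition 2

The convergence proof does not use this subsection. The symbol $\gtrsim$ hides positive absolute constants.

We use two standard facts. First, independent standard Gaussians satisfy $\mathbb E\max_{\ell\le j}|G_\ell|\gtrsim\sqrt{\log(ej)}$. Second, for independent uniform signs $\sigma_j$ and Euclidean vectors $y_j$,

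$$\mathbb E\Big\|\sum_j\sigma_jy_j\Big\|\ge\Big(\frac12\sum_j\|y_j\|^2\Big)^{1/2}$$

(Latała & Oleszkiewicz, 1994). By Cauchy–Schwarz, independent symmetric random vectors therefore satisfy

$$\mathbb E\Big\|\sum_{j=1}^\nu Y_j\Big\|\ge(2\nu)^{-1/2}\sum_{j=1}^\nu\mathbb E\|Y_j\| . \tag{10}$$

The condition on $q$ gives $\varepsilon_F\le3$, so $K_0\le13$. Thus $\rho^2/(1-\rho^2)^2\le156<k$, which verifies (3). We also have $\eta\ge1/13$, $\lambda<1.036$ and $\lambda\rho<0.996$.

The first iterate satisfies $\|x^1\|=\eta\|Ah-w\|_{(k)}$, with $\|w\|\le d\mu/2$. Letting $\mu\to0$ in (4) gives

$$\mathbb E\|Ah\|_{(k)}\le13\,(2+260a\delta). \tag{11}$$

Here $\delta=0$ for $h=e_1$, and $\delta=1$ for $h=\mathbf 1$.

**(a)** By (11), it suffices to prove $\mathbb E\|Ah\|_{(k)}\gtrsim\sqrt{st/q}$ for every unit vector $h$.

Let $Z$ be the projection of $Ah$ onto $h^\perp$. The law of $Ah$ is invariant under orthogonal maps fixing $h$. In particular, $Ah-2Z$ has the same law as $Ah$, so $\mathbb E\|Ah\|_{(k)}\ge\mathbb E\|Z\|_{(k)}$.

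Let $G'$ be the projection of a standard Gaussian vector $G$ onto $h^\perp$, and let $e\perp h$ be a unit vector. Both $Z$ and $G'$ are rotationally invariant in $h^\perp$, so

$$\frac{\mathbb E\|Z\|_{(k)}}{\mathbb E|\langle Z,e\rangle|}=\frac{\mathbb E\|G'\|_{(k)}}{\sqrt{2/\pi}}\ge\mathbb E\|G\|_{(k)}-1 .$$

Writing $u=G/\|G\|$ shows that $d\,\mathbb E|\langle u,h\rangle\langle u,e\rangle|=2/\pi$. Hence (10) gives $\mathbb E|\langle Z,e\rangle|\gtrsim q^{-1/2}$.

Taking the largest entry from each of $k$ disjoint blocks gives

$$\mathbb E\|G\|_{(k)}\ge\sqrt k\ \mathbb E\max_{\ell\le\lfloor d/k\rfloor}|G_\ell|\gtrsim\sqrt{st}.$$

The middle expression exceeds $2$, so subtracting $1$ loses at most a factor of two. This proves (a).

**(b)** For $s_2=1$ the claim follows from $q\ge6d$, so let $s_2\ge2$. Let $\nu$ count the directions whose support contains coordinate $1$. A prime now denotes deletion of that coordinate.

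Given the supports, $Z=(Ae_1)'$ is $d/q$ times a sum of $\nu$ independent symmetric vectors $(u_j)_1u_j'$. By the Gaussian representation in $\mathbb R^{s_2}$, each has expected norm $\mathbb E|G_1|\,\mathbb E\|G'\|/s_2\gtrsim s_2^{-1/2}$.

The vector $Z$ has at most $\nu s_2$ nonzero entries. For $\nu\ge1$, this gives $\|Z\|_{(k)}\ge\|Z\|\min\{1,\sqrt{k/(\nu s_2)}\}$. By (10),

$$\mathbb E\big[\|Z\|_{(k)}\mid\nu\big]\gtrsim\frac dq\min\Big\{\sqrt{\frac\nu{s_2}},\ \frac{\sqrt k}{s_2}\Big\}.$$

The variable $\nu$ is binomial with mean $qs_2/d\ge6$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/3$. Consequently,

$$\mathbb E\|Ae_1\|_{(k)}\gtrsim\min\Big\{\sqrt{\frac dq},\ \frac{\sqrt s\,d}{qs_2}\Big\}.$$

By (11) the left side is at most $26$, which proves (b). ∎

## C Proof of variance reduction algorithms

**Proof of Theorem 2.** Put $D_r=\mathcal R(x^r-x^*)$. Let $M_r$ be the maximum of $D_r$ and the values $D_{r'}$ at the times $r'$ when the current table entries were computed.

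Split the fresh estimator as $g+z$ by (8). Split each stored estimator in the same way, $\hat a_j=g_j+z_j$, at the point where it was computed. With bars denoting table averages, the search direction is $\tilde g+\tilde z$, where

$$\tilde g=g-\alpha(g_i-\bar g),\qquad \tilde z=z-\alpha(z_i-\bar z).$$

The index $i$ is independent of $x^r$ and the table. Thus $g_i-\bar g$ has conditional mean zero, and $\mathbb E\langle x^r-x^*,\tilde g\rangle\ge m_sD_r^2$.

By convexity, $\mathcal R_s(\bar g)^2\le\frac1n\sum_j\mathcal R_s(g_j)^2=\mathcal R_s(g_i)^2$, and likewise for $z$. Proposition 1(b), applied at the time each estimator was computed, therefore gives

$$\mathcal R_s(\tilde g)\le(1+2\alpha)(2+\omega)LM_r\le\sqrt K\,LM_r,\qquad \eta\,\mathcal R_s(\tilde z)\le(1+2\alpha)\mathcal E .$$

Let $B=(1+2\alpha)\lambda\mathcal E/(1-\lambda\rho)$. Since $2\eta m_s\le1$, inequality (9) for $\tilde g$ and $\tilde z$ yields

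$$D_{r+1}-B\le\lambda\rho\,(M_r-B).$$

By induction, $D_r-B\le D_0$ for all $r$. Suppose that $D_r-B\le U$, with $U\ge0$, from the start of some sweep onward. From the last step of that sweep onward, every table entry was computed during or after the sweep, so $M_r-B\le U$. All later iterates then satisfy $D_r-B\le\lambda\rho\,U$. Applying this to the $N$ sweeps in turn proves the theorem. ∎
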